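# On local and symmetric hyperbolic realizations of passive and reciprocal linear time-and-space-invariant systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physical model of a medium is local: its state evolves under a differential operator, and its energy density is the squared norm of the state. We ask when external passivity guarantees such a model. We consider linear time-and-space-invariant (LTSI) systems with finitely many states per spatial frequency and bounded input and output operators. Suppose that space is one-dimensional, or that the system is isotropic, in any dimension, with scalar and vector ports. We prove that every passive system given by differential operators then has a local, well-posed port-Hamiltonian realization. Under the same assumption, every passive system with propagation speed at most $c$ has a symmetric hyperbolic realization with speed at most $c$. Without isotropy, local realizations exist for differential systems that are strictly passive at every spatial frequency. In each case, a reciprocal system has such a realization that is also self-dual. Hidden states are unavoidable in general, and counterexamples show that the assumptions on isotropy, ports and strictness cannot simply be dropped.

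## I. Introduction

Classical network synthesis turns external properties into internal structure. A passive linear time-invariant (LTI) system has a realization whose energy is the squared norm of the state. If the system is also reciprocal, the states can be divided into two types, such as capacitor voltages and inductor currents [2], [3].

Shali and Sepulchre [1] asked how to obtain a well-posed and physically meaningful realization of an LTSI system. Under minimality, continuity and boundedness assumptions, they construct one by changing coordinates at each spatial frequency. For the Timoshenko beam this recovers the familiar first-order equations. In general, however, the result is only a Fourier multiplier. The state at one point may then act instantly on distant points, even if the original system is a partial differential equation with finite propagation speed.

We ask when the outcome for the Timoshenko beam can be guaranteed. We require an explicit state equation given by differential operators, so that no elliptic operator can be inverted through an algebraic constraint. Within the class of systems in [1], we prove the following.

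1. In one space dimension, every passive system given by differential operators has a local physical realization (Theorem 1). No minimality, strictness or well-posedness is assumed.
2. The same holds in every dimension for isotropic systems with scalar and vector ports. Moreover, such a system is passive with propagation speed at most $c$ if and only if it has a dissipative symmetric hyperbolic realization with speed at most $c$ (Theorem 2).
3. In every dimension, a differential system that is strictly passive at each frequency has a local physical realization (Theorem 3). Hence so does every passive differential system after arbitrarily small damping.

For reciprocal systems, all these realizations can be given the two-block form of [1]. Proposition 2 gives reciprocal counterexamples with anisotropy, with tensor ports, and with strictness failing at a single frequency.

The closest earlier work comes from two directions. Pillai and Willems [4] derive local dissipation laws from global ones using Hilbert's seventeenth problem. Their storage involves hidden variables, but these need not be the state of an evolution equation, and the storage need not be nonnegative. In multivariable network synthesis, Youla [5] treated lossless two-variable networks and Koga [6] used rational sums of squares; see also [9] for a related result on symmetric polynomial matrices. Kummert [7] solved the passive two-variable problem, see Knese [8]. Our one-dimensional finite-speed result, Proposition 1, is essentially a consequence of that theorem.

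More recently, Serantes [10] represented spectral curves of hydrodynamic models by symmetric hyperbolic systems, while Maslovski and Simovski [11] study spatially dispersive media that are assumed to have such a realization. Here we construct realizations of the full matrix response, in all spatial directions at once. The new steps are three ways of adding hidden states. They remove non-real poles in the spatial frequency, match longitudinal and transverse dynamics, and make a rational storage local.

Section II gives an example in which no change of coordinates produces a local energy. Section III collects definitions and classical facts. Sections IV, V and VI treat one-dimensional, isotropic and strictly passive systems. Section VII contains the counterexamples, and Section VIII concludes.

## II. Motivating example

Consider the system on the real line

$$\big(\partial_t(\partial_t+1)^2-\partial_x^2\partial_t^2+\tfrac12(\partial_x^2+1)^2\partial_t+1\big)q=u,\qquad y=(\partial_t+1)^2q .$$

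It has the three states $q,\partial_tq,\partial_t^2q$. At spatial frequency $\omega$, its transfer function is $G=(s+1)^2/\chi=1/(s+Y)$, where $\chi$ is the symbol of the operator on the left and

$$Y(s,\omega)=\frac{\omega^2s^2+\frac12(\omega^2-1)^2s+1}{(s+1)^2}.$$

A computation gives $\operatorname{Re}Y(j\nu,\omega)=\mu/(1+\nu^2)^2$, where

$$\mu(\nu,\omega)=\nu^4\omega^2+\nu^2\omega^4-3\nu^2\omega^2+1$$

is Motzkin's polynomial. It is nonnegative, so the system is passive. The system is also reciprocal, since $G$ is scalar with real coefficients.

Suppose that some three-state realization $(A,B,C)$, polynomial in $\omega$, had a polynomial storage $Q$. Then $-(A^*Q+QA)=L^*L$ for a polynomial matrix $L$, by (F2) below. Since $\operatorname{Re}G=\mu/|\chi|^2$ on the imaginary axis, we would obtain

$$2\mu=|L\operatorname{adj}(j\nu I-A)B|^2 .$$

But $\mu$ is not a sum of squares of polynomials [13]. Thus no local physical realization has three states.

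On the other hand, there is the well-known identity

$$(1+\nu^2)\mu=(1-\nu^2\omega^2)^2+\nu^2(1-\omega^2)^2+\nu^2\omega^2(1-\nu^2)^2 .$$

The factor $1+\nu^2$ corresponds to an additional mode at $s=-1$ that is invisible at the port. This suggests that locality can be recovered by giving up minimality.

## III. Notation and preliminaries

The spatial dimension is $d$, the spatial frequency is $\omega\in\mathbb R^d$, and the Laplace variable is $s$. Let $\mathbb F=\mathbb C(\omega)$. For rational matrices we write $X^*(\omega)=X(\bar\omega)^*$ and $W^\sim(s,\omega)=W(-\bar s,\bar\omega)^*$. A statement holds *generically* if it holds for all real $\omega$ outside the zero set of a nonzero polynomial. A rational function is *regular* if it has a denominator without real zeros.

### A. Classical facts

**(F1)** A rational Hermitian matrix that is generically positive semidefinite equals $T^*T$ for a rectangular rational $T$. In one variable, $T$ can be square. If the matrix is regular and positive definite everywhere, $T$ can be regular. These statements follow by diagonalization from Artin's theorem and the Positivstellensatz [13].

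**(F2)** A polynomial matrix in one variable that is positive semidefinite on $\mathbb R$ equals $T^*T$ for a square polynomial $T$. If it is positive definite on $\mathbb R$, then $\det T$ can be chosen without zeros in the closed upper half-plane, or without zeros in the closed lower one [14].

**(F3)** A locally bounded semialgebraic function on $\mathbb R^d$ is bounded by $\kappa(1+|\omega|^2)^k$ for some $\kappa,k$ [13].

**(F4)** A minimal LTI system $(A,B,C)$ has a positive real transfer function if and only if some $Q>0$ satisfies $A^*Q+QA\le0$ and $QB=C^*$. In that case $\|Ce^{At}B\|\le\|CB\|$ for $t\geq0$. A square rational inner function of the right half-plane is a constant unitary matrix times $I-\ell(sI-a)^{-1}\ell^*$, with $a+a^*=-\ell^*\ell$ [2], [3].

**(F5)** If a rational matrix $S$ is holomorphic and contractive on the bidisk, there are rational matrices $F_0,F_1,F_2$, holomorphic there, such that [8, Theorems 1.3 and 2.1]

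$$I-S(w)^*S(z)=F_0(w)^*F_0(z)+\sum_{i=1}^2(1-\bar w_iz_i)F_i(w)^*F_i(z).$$

### B. LTSI systems and local realizations

As in [1], an LTSI system $\Sigma$ is given by continuous matrix symbols $A(\omega),B(\omega),C(\omega)$, with $B$ and $C$ bounded. It has $n$ states and $m$ ports per frequency. Its transfer function is

$$G(s,\omega)=C(sI-A)^{-1}B=\sum_{k\ge0}M_k(\omega)s^{-k-1},$$

and its impulse response has symbol $g(t,\omega)=Ce^{At}B$. We call $\Sigma$

- *passive* if $G(\cdot,\omega)$ is positive real for every $\omega$;
- *reciprocal* if $M_k=M_k^*$ for every $k$;
- *differential* if its symbols are polynomials, so that $B$ and $C$ are constant;
- *of speed at most* $c>0$ if the spatial convolution kernel with symbol $g(t,\cdot)$ is supported in $|x|\le ct$ for all $t\ge0$.

Weak impedance passivity in the sense of [1] implies passivity. For a passive system, (F4) gives $\|g\|\le\kappa:=\sup_\omega\|CB\|$. By the Paley–Wiener–Schwartz and Phragmén–Lindelöf theorems, it has speed at most $c$ exactly when $g(t,\cdot)$ is entire and

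$$\|g(t,\omega)\|\le\kappa e^{ct|\operatorname{Im}\omega|},\qquad\omega\in\mathbb C^d. \tag{1}$$

**Definition 1.** A *local physical realization* of $\Sigma$ consists of a polynomial matrix $\bar A$ and a constant matrix $\bar B$ such that, for all real $\omega$,

$$\bar A+\bar A^*\le0,\qquad G=\bar B^*(sI-\bar A)^{-1}\bar B .$$

It has *local dissipation* if $\bar A+\bar A^*=-L^*L$ for a polynomial matrix $L$. It is *symmetric hyperbolic with speed at most $c$* if $\bar A=A_0+jH(\omega)$, where $A_0$ is constant, $H(\omega)=\sum_i\omega_iH_i$ is Hermitian, and $\|H(\omega)\|\le c|\omega|$.

Since $\|e^{\bar A(\omega)t}\|\le1$, the differential operator with symbol $\bar A$ generates a contraction semigroup on $L_2$. The realization is therefore well-posed and internally impedance passive. In the symmetric hyperbolic case it reads

$$\partial_tz=\sum_iH_i\partial_iz+A_0z+\bar Bu,\qquad y=\bar B^*z .$$

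Here $L$ can be taken constant, and smooth solutions obey the pointwise balance

$$\partial_t|z|^2+\operatorname{div}\phi+|Lz|^2=2\operatorname{Re}u^*y,\qquad \phi_i=-z^*H_iz,\quad|\phi|\le c|z|^2. \tag{2}$$

Such a realization satisfies $\|e^{\bar A(\omega)t}\|\le e^{ct|\operatorname{Im}\omega|}$, so its existence implies passivity and (1).

### C. Two standard constructions

The first construction is the usual symmetrization of a network [3].

**Lemma 1.** If a reciprocal system has a local physical realization, then it has one of the form

$$\bar A=\begin{bmatrix}A_{11}&A_{12}\\-A_{12}^*&A_{22}\end{bmatrix},\qquad \bar B=\begin{bmatrix}B_1\\0\end{bmatrix},\qquad A_{ii}=A_{ii}^*\le0 . \tag{3}$$

Local dissipation and symmetric hyperbolicity with speed at most $c$ are preserved.

*Proof.* Write the given realization as $(J-R,B_1)$, with $J^*=-J$ and $R\ge0$. Take $A_{11}=A_{22}=-R$ and $A_{12}=J$. A constant unitary transformation turns (3) into $\operatorname{diag}(J-R,(J-R)^*)$ with input matrix $2^{-1/2}\operatorname{col}(B_1,B_1)$. Its Markov parameters are $\frac12(M_k+M_k^*)=M_k$. The preserved properties are visible in this diagonal form. ∎

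A realization (3) is self-dual through $\operatorname{diag}(I,-I)$. We call it a realization in *reciprocal form*.

For the second construction, call $(A,B,L)$ a *dissipative triple* if $A+A^*=-L^*L$. Its transfer function $G=B^*(sI-A)^{-1}B$ and its *spectral factor* $W=L(sI-A)^{-1}B$ satisfy $G+G^\sim=W^\sim W$. If $a+a^*=-\ell^*\ell$, then the *cascade*

$$A'=\begin{bmatrix}A&0\\-\ell^*L&a\end{bmatrix},\qquad B'=\begin{bmatrix}B\\0\end{bmatrix},\qquad L'=\begin{bmatrix}L&\ell\end{bmatrix} \tag{4}$$

is a dissipative triple with the same transfer function. Its spectral factor is $\Theta W$, where $\Theta=I-\ell(sI-a)^{-1}\ell^*$ satisfies $\Theta^\sim=\Theta^{-1}$.

## IV. Passive LTSI systems in one space dimension

We first show that storage can be chosen rational in the frequency. This holds in every dimension and is a state-space version of the sum-of-squares argument in [4], [6].

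**Lemma 2.** Let $(A,B,C)$ be a minimal realization over $\mathbb F$ whose transfer function is generically positive real. Then there are $Q=Q^*$ and $L$ over $\mathbb F$, with $Q>0$ generically, such that

$$A^*Q+QA=-L^*L,\qquad QB=C^*. \tag{5}$$

*Proof.* Apply (F1) in the variables $(\nu,\omega)$, with $s=j\nu$, to write $G+G^\sim=W^\sim W$. The matrix $W$ is strictly proper in $s$ because $G$ is. Let $(A_e,B_e,\operatorname{col}(C_e,L_e))$ be a minimal realization of $\operatorname{col}(G,W)$ over $\mathbb F$.

Fix a generic $\omega$. By Parseval's identity, the integral of $2\operatorname{Re}u^*C_ex-|L_ex|^2$ vanishes along every compactly supported trajectory. By controllability, its integral from the zero state to $x$ is thus a well-defined Hermitian form $x^*Q_ex$. Differentiation gives (5) for the extended realization. These linear equations have only one solution, since a homogeneous solution annihilates every $A_e^kB_e$. Hence $Q_e$ is rational in $\omega$.

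Let $\mathcal N$ be the unobservable subspace of $(C_e,A_e)$ over $\mathbb F$, and let $\mathcal N^\perp$ be its $Q_e$-orthogonal space. Take $v\in\mathcal N\cap\mathcal N^\perp$. Equation (5) gives $(L_ev)^*L_ev=0$, so $L_ev=0$. It then gives $w^*Q_eA_ev=0$ for all $w\in\mathcal N$. Thus $\mathcal N\cap\mathcal N^\perp$ is invariant and is annihilated by $C_e$ and $L_e$. By minimality it is zero.

The state space is therefore $\mathcal N^\perp\oplus\mathcal N$, and $\operatorname{im}B_e\subset\mathcal N^\perp$. The first blocks in this decomposition form a minimal realization of $G$ and satisfy (5). A similarity transfers this solution to $(A,B,C)$.

Finally, $(A-BC,B,C)$ is generically a minimal realization of $I-(I+G)^{-1}$, which is bounded in the right half-plane. So $A-BC$ is generically Hurwitz. The identity

$$(A-BC)^*Q+Q(A-BC)=-L^*L-2C^*C$$

and observability give $Q>0$. ∎

Factoring this storage gives a dissipative realization with rational symbols. Its non-real poles in $\omega$ make it nonlocal, and the next theorem removes them.

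**Theorem 1.** Let $d=1$. Every passive differential LTSI system has a local physical realization with local dissipation. If the system is reciprocal, the realization can be taken in reciprocal form.

*Proof.* **Step 1: a rational triple without real poles.** Take a minimal realization over $\mathbb F$ and factor the storage of Lemma 2 as $T^*T$ with $T$ square. Changing coordinates by $T$ gives a dissipative triple $(A,B,L)$ over $\mathbb F$. Its characteristic polynomial divides that of the original polynomial state matrix. By Gauss's lemma, its coefficients are polynomials in $\omega$.

Write $A=J-\frac12L^*L$. For real $\omega$, in the Frobenius norm,

$$\operatorname{Re}\operatorname{tr}A=-\tfrac12\|L\|^2,\qquad \operatorname{Re}\operatorname{tr}A^2=-\|J\|^2+\tfrac14\|L^*L\|^2 .$$

Both traces are polynomials, and $B^*B=M_0$ is constant. Hence $A,B,L$ have no real poles. Choose points $z_1,\dots,z_p$ in the upper half-plane such that all poles lie among the $z_i$ and $\bar z_i$.

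**Step 2: correcting the spectral factor at one pole.** Let $W$ be the spectral factor, with $\rho$ rows. Fix $z_i$ and put $\tau=\omega-z_i$. Let $\mathcal O\subset\mathbb F$ be the ring of functions without a pole at $z_i$, and let

$$\Lambda=\mathcal O[1/s]_{(\tau,1/s)} .$$

This is a regular local ring of dimension two. It consists of the proper fractions in $s$ with numerator in $\mathcal O[s]$ and monic denominator in $\mathcal O[s]$. In particular, the expansion in $1/s$ of any of its elements has coefficients in $\mathcal O$.

The entries of $W$ and $W^\sim$ lie in $\Lambda[1/\tau]$, and those of $W^\sim W=G+G^\sim$ lie in $\Lambda$. Choose $N$ such that $\tau^NW$ and $\tau^NW^\sim$ have entries in $\Lambda$. Consider the module of rows

$$\mathcal K=\{\varphi\in\tau^{-N}\Lambda^{1\times\rho}:\ \varphi W\in\Lambda^{1\times m}\}.$$

It is the dual of the finitely generated module $W\Lambda^m+\tau^N\Lambda^\rho$, and hence the kernel of a map between finite free modules. Since $\Lambda$ has global dimension two, $\mathcal K$ is free. It contains $\tau^N\Lambda^{1\times\rho}$ and the rows of $W^\sim$. A basis of $\mathcal K$ therefore forms the rows of a matrix $\Psi_i\in GL_\rho(\Lambda[1/\tau])$ such that

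$$\Psi_iW\quad\text{and}\quad W^\sim\Psi_i^{-1}\quad\text{have entries in }\Lambda. \tag{6}$$

Put $E_i=\Psi_i|_{s=\infty}\in GL_\rho(\mathbb F)$. A companion realization gives

$$E_i^{-1}\Psi_i=I-c_i(sI-a_i)^{-1}b_i,$$

with $a_i$ over $\mathcal O$ and $b_i,c_i$ over $\mathbb F$. Pad these realizations with zeros so that they have the same size for all $i$.

**Step 3: one cascade for all poles.** By the Chinese remainder theorem, truncated Laurent expansions can be prescribed independently at the points $z_i,\bar z_i$, without creating other finite poles. Choose $\ell$ in this way such that $\ell-c_i$ and $\ell^*-b_i$ vanish to high order at each $z_i$. These conditions are independent, because the second concerns $\ell$ at $\bar z_i$. Then choose $K$ such that $K-a_i-\frac12\ell^*\ell$ vanishes to high order at $z_i$ and $K$ vanishes to high order at $\bar z_i$. Set

$$a=K-K^*-\tfrac12\ell^*\ell .$$

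Then $a+a^*=-\ell^*\ell$, and $a-a_i$ vanishes to high order at $z_i$.

Form the cascade (4). By the resolvent identity, for sufficiently high orders we have

$$E_i\Theta\Psi_i^{-1}\in I+\tau\Lambda^{\rho\times\rho}\subset GL_\rho(\Lambda)$$

at each $z_i$. By (6) and $\Theta^\sim=\Theta^{-1}$, both $E_i\Theta W$ and $(\Theta W)^\sim E_i^{-1}$ have entries in $\Lambda$.

Let $W_k=L'A'^kB'$ be the Markov parameters of $\Theta W$. Then $W_k^*W_l=(W_k^*E_i^{-1})(E_iW_l)$ has no pole at $z_i$. Taking adjoints and exchanging $k,l$ shows that it has none at $\bar z_i$. It is therefore a polynomial. The Gram matrices $\Gamma_{kl}=(A'^kB')^*A'^lB'$ satisfy

$$\Gamma_{0l}=M_l,\qquad\Gamma_{k+1,l}+\Gamma_{k,l+1}=-W_k^*W_l,$$

so they are all polynomials as well.

**Step 4: a positive definite polynomial storage.** Let $\mathcal M_0$ be the $\mathbb C[\omega]$-module generated by the columns of all $A'^kB'$. Let $\mathcal M$ consist of the rational vectors $v$ without real poles such that $hv\in\mathcal M_0$ for some nonzero polynomial $h$ with only real zeros. The module $\mathcal M$ contains $\mathcal M_0$ and is $A'$-invariant. For $v,w\in\mathcal M$, the function $v^*w$ has neither real nor non-real poles, so it is a polynomial.

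Choose $v_1,\dots,v_r\in\mathcal M$ that span $\mathbb F\mathcal M$. The map $v\mapsto(v_i^*v)_i$ embeds $\mathcal M$ in $\mathbb C[\omega]^r$. Thus $\mathcal M$ is free of finite rank. Let the columns of $V$ be a basis. If $V(\omega_0)\xi=0$ for a real $\omega_0$ and a constant $\xi\ne0$, then $V\xi/(\omega-\omega_0)\in\mathcal M$, which contradicts the basis property. Hence the polynomial matrix $Q=V^*V$ is positive definite on all of $\mathbb R$.

Define polynomial matrices $A_1,B_1$ by $A'V=VA_1$ and $B'=VB_1$. They satisfy

$$A_1^*Q+QA_1\le0,\qquad B_1^*QA_1^kB_1=M_k .$$

**Step 5: normalizing the energy.** By (F2), write $Q=T_+^*T_+=T_-^*T_-$, where the zeros of $\det T_+$ and $\det T_-$ lie in opposite open half-planes. Put $X=2^{-1/2}\operatorname{col}(T_+,T_-)$, so that $X^*X=Q$. The two determinants are coprime, so $X$ has a polynomial left inverse $Y$. Define

$$\bar A=XA_1Y-Y^*A_1^*X^*(I-XY),\qquad\bar B=XB_1 .$$

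Direct multiplication gives

$$\bar AX=XA_1,\qquad\bar A+\bar A^*=Y^*(A_1^*Q+QA_1)Y\le0 .$$

Hence $\bar B^*\bar A^k\bar B=M_k$. Since $\bar B^*\bar B=M_0$, the polynomial $\bar B$ is bounded and thus constant. Local dissipation follows from (F2), and the reciprocal form from Lemma 1. ∎

In particular, the system of Section II has a local realization in reciprocal form, necessarily with more than three states.

For systems of finite speed, Kummert's theorem gives a first-order realization. The continuation of positivity to complex frequencies used below also appears in [12]. The limit at infinity is taken as in the theory of Nevanlinna representations [15].

**Proposition 1.** Let $d=1$. Every passive LTSI system of speed at most $c$ has a symmetric hyperbolic realization with speed at most $c$.

*Proof.* Consider the $k$-th forward difference quotient of $g$ at $t=0$, with step $h$. By (1), it has exponential type $ckh$ in $\omega$ and is bounded on $\mathbb R$ by $2^k\kappa h^{-k}$. By Bernstein's inequality, its derivative of order $k+1$ in $\omega$ is $O(h)$. Its locally uniform limit $M_k$ is therefore a polynomial. The block Hankel matrix of the $M_k$ has rank at most $n$ at each real $\omega$, and hence over $\mathbb F$. So $G$ is rational in $(s,\omega)$.

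By (1), $G$ is holomorphic on $\Omega=\{\operatorname{Re}s>c|\operatorname{Im}\omega|\}$, with $\|G\|\le\kappa/(\operatorname{Re}s-c|\operatorname{Im}\omega|)$. Take $(\sigma+j\nu,\alpha+j\beta)\in\Omega$ and $0<\varepsilon<\sigma-c|\beta|$. The function

$$\lambda\mapsto G(\varepsilon+j\nu+(\sigma-\varepsilon)\lambda,\ \alpha+j\beta\lambda)$$

is bounded and holomorphic for $\operatorname{Re}\lambda\ge0$. On the imaginary axis its spatial frequency is real, so its Hermitian part is nonnegative. The maximum principle, applied at $\lambda=1$, gives $G+G^*\ge0$ on $\Omega$.

The variables $s\mp jc\omega$ identify $\Omega$ with a product of two half-planes. Apply (F5) to $(I-G)(I+G)^{-1}$ and undo the Cayley transforms. We obtain rational matrices $x,W$, holomorphic on $\Omega$, with

$$G+G'^*=x'^*(sI-j\omega H)x+\big((s'I-j\omega'H)x'\big)^*x+W'^*W. \tag{7}$$

Here $H=c\operatorname{diag}(I,-I)$, and primes denote evaluation at a second point $(s',\omega')$.

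Taking the two points equal shows that $x=O(1/s)$ and $W\to0$ as $s\to+\infty$. Let $\bar B(\omega)=\lim sx$. Sending $s'\to+\infty$ in (7) gives $G=\bar B(\omega')^*x$. Thus $\bar B(\omega')^*\bar B(\omega)$ does not depend on $\omega'$. Expanding $(\bar B(\omega)-\bar B(\omega'))^*(\bar B(\omega)-\bar B(\omega'))$ now shows that $\bar B$ is constant.

Compress $H$ to the span of the ranges of all values of $x$, which contains $\operatorname{im}\bar B$. With $v=(sI-j\omega H)x-\bar B$, equation (7) becomes

$$x'^*v+v'^*x+W'^*W=0 .$$

This identity extends to linear combinations of columns at different points. If such a combination of the $x$ vanishes, the identity shows first that the corresponding combination of the $W$ vanishes, and then that of the $v$. Hence $v=A_0x$ and $W=Lx$ for constant matrices with $A_0+A_0^*=-L^*L$. Finally, $(sI-j\omega H-A_0)x=\bar B$ and $G=\bar B^*x$. ∎

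## V. Isotropic LTSI systems

Let $d\ge2$. Suppose that the ports consist of $m_0$ scalar fields and $m_1$ vector fields, so that the port space is $\mathbb C^{m_0}\oplus(\mathbb C^{m_1}\otimes\mathbb C^d)$. An orthogonal matrix $O$ acts on it by $\pi(O)=I\oplus(I\otimes O)$.

**Definition 2.** The system is *isotropic with scalar and vector ports* if

$$G(s,O\omega)=\pi(O)G(s,\omega)\pi(O)^*$$

for all $O\in O(d)$. For $d=3$ we require this only for $O\in SO(3)$.

The convention for $d=3$ admits chiral media and axial vectors, such as the magnetic field.

An isotropic system splits into longitudinal and transverse parts, and Section IV realizes each part separately. However, the projections onto these parts are nonlocal and are discontinuous at $\omega=0$. To combine the two realizations, we make them coincide at zero frequency.

**Lemma 3.** Let $(a_i(r),B_i,L_i(r))$, $i=1,2$, be dissipative triples that are polynomial in one variable $r$, with $B_i$ constant. Suppose that their transfer functions agree at $r=0$. Then they can be replaced by polynomial dissipative triples with the same transfer functions, on a common state space, such that

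$$B_1=B_2,\qquad a_1(0)=a_2(0),\qquad L_1(0)=L_2(0).$$

If the given triples are symmetric hyperbolic with speed at most $c$ and have constant $L_i$, the same holds for the new ones.

*Proof.* **Step 1: matching the spectral factors.** Pad the $L_i$ with zeros so that both have $\rho$ rows. Let $G_0$ be the common transfer function at $r=0$, and let $W_i$ be the spectral factors there. Then $W_1^\sim W_1=W_2^\sim W_2$.

The Hermitian form $v^\sim w$ on $\mathbb C(s)^\rho$ has no nonzero isotropic vectors, so $W_1\xi\mapsto W_2\xi$ is a well-defined isometry. By Witt's extension theorem, $UW_1=W_2$ for a square rational $U$ with $U^\sim U=I$. This matrix has no poles on the imaginary axis or at infinity. Choose a finite Blaschke product $\beta$ that cancels its poles in the right half-plane. Then $\beta U$ and $\beta I$ are inner.

Using (F4), apply to each triple a cascade (4) that is independent of $r$, followed by a constant unitary change of $L_i$. The spectral factors at zero become $\beta UW_1$ and $\beta W_2$. We may thus assume that $W_1=W_2=:W$.

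**Step 2: a common state space at zero.** We use the translation representation of a contraction semigroup [16]. Let $E_i$ be the two state spaces, and put

$$F_i=a_i(0)-B_iB_i^*,\qquad K_i=\operatorname{col}(L_i(0),\sqrt2B_i^*),$$

so that $F_i+F_i^*=-K_i^*K_i$. On the unobservable subspace $N_i$ of $(K_i,F_i)$ we have $F_i^*=-F_i$, so $N_i$ reduces $F_i$. Its orthogonal complement contains $\operatorname{im}B_i$, and $F_i$ is Hurwitz there. Consequently,

$$\xi\mapsto(t\mapsto K_ie^{F_it}\xi)$$

maps $N_i^\perp$ isometrically onto a finite-dimensional space $S_i\subset L_2(\mathbb R_{\ge0},\mathbb C^{\rho+m})$. Under this map, $F_i$ becomes differentiation and $K_i$ becomes evaluation at $t=0$. The image of $B_i$ has Laplace transform $\operatorname{col}(W,\sqrt2G_0)(I+G_0)^{-1}$, which does not depend on $i$.

Let $E=(S_1+S_2)\oplus N_1\oplus N_2$. It contains isometric copies of $E_1$ and $E_2$ and is their sum. The two input matrices become one matrix $B$. Let $F$ be differentiation on $S_1+S_2$ and $F_i$ on $N_i$. Let $K$ be evaluation at zero on $S_1+S_2$ and zero on the $N_i$. These operators extend $F_i$ and $K_i$, and integration by parts gives $F+F^*=-K^*K$.

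The lower block of $K$ equals $\sqrt2B^*$ on each $E_i$, and hence on $E$. Write $K=\operatorname{col}(L_0,\sqrt2B^*)$ and $a_0=F+BB^*$. Then $a_0+a_0^*=-L_0^*L_0$, and $a_0$ restricts to $a_i(0)$ on $E_i$.

**Step 3: restoring the frequency.** In the decomposition $E=E_i\oplus E_i^\perp$, these properties force

$$L_0=\begin{bmatrix}L_i(0)&\ell_i\end{bmatrix},\qquad a_0=\begin{bmatrix}a_i(0)&-L_i(0)^*\ell_i\\0&d_i\end{bmatrix},\qquad d_i+d_i^*=-\ell_i^*\ell_i .$$

Replace $a_i(0),L_i(0)$ by $a_i(r),L_i(r)$ in these formulas. The result is a dissipative triple. Its transfer function is unchanged, because $E_i$ is invariant and contains $\operatorname{im}B$. If $L_i$ is constant, then every block added in Steps 1 and 3 is constant, which proves the last claim. ∎

We can now prove the main result.

**Theorem 2.** Let $\Sigma$ be an isotropic LTSI system with scalar and vector ports, in any dimension $d\ge2$.

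1. If $\Sigma$ is differential, then it is passive if and only if it has a local physical realization with local dissipation.
2. $\Sigma$ is passive and of speed at most $c$ if and only if it has a symmetric hyperbolic realization with speed at most $c$.

If $\Sigma$ is reciprocal, these realizations can be taken in reciprocal form.

*Proof.* The "if" statements follow from Section III. Suppose that $\Sigma$ is passive, and first let $d\ne3$.

**Step 1: two one-dimensional systems.** Invariance under the stabilizer of $e_1$ and Schur's lemma give

$$G(s,re_1)=G_1(s,r)\oplus\big(G_T(s,r)\otimes I_{d-1}\big).$$

Here $G_1$ acts on $\mathbb C^{m_0}\oplus\mathbb C^{m_1}$, that is, on the scalars and the components along $e_1$. Reflecting $e_1$ shows that $G_T$ is even in $r$ and that

$$G_1(s,-r)=\sigma G_1(s,r)\sigma,\qquad\sigma=\operatorname{diag}(I_{m_0},-I_{m_1}). \tag{8}$$

Invariance under the full group at $r=0$ gives $G_1(s,0)=G_S(s)\oplus G_T(s,0)$. Put $G_2(s,r)=G_S(s)\oplus G_T(s,r)$.

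Both $G_1$ and $G_2$ are transfer functions of passive one-dimensional LTSI systems. They are differential if $\Sigma$ is, and they satisfy (1) if $\Sigma$ does. Apply Theorem 1 or Proposition 1, and then Lemma 3. We obtain triples $(a_i(r),B,L_i(r))$ on one space $E$, with common values $a_0,L_0$ at $r=0$.

**Step 2: substitution of first-order operators.** On $\mathcal V=\mathbb C\oplus\mathbb C^d\oplus\bigwedge^2\mathbb C^d$, define

$$D_1(\omega)(f,v,\varphi)=(\omega\cdot v,\ f\omega,\ 0),\qquad D_2(\omega)(f,v,\varphi)=(0,\ \iota_\omega\varphi,\ \omega\wedge v),$$

where $\iota_\omega$ is the adjoint of $v\mapsto\omega\wedge v$. These matrices are Hermitian, linear in $\omega$, equivariant and of norm at most $|\omega|$. They satisfy $D_1D_2=D_2D_1=0$.

For a matrix polynomial $p(r)=\sum p_kr^k$, write $p(D)=\sum p_k\otimes D^k$. On $E\otimes\mathcal V$, set

$$\bar A=a_1(D_1)+a_2(D_2)-a_0\otimes I,\qquad \bar L=L_1(D_1)+L_2(D_2)-L_0\otimes I .$$

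Both are polynomial in $\omega$. For each real $\omega$, the space $\mathcal V$ has an orthonormal basis of joint eigenvectors $e$ of $(D_1,D_2)$, with eigenvalues $(\lambda,0)$ or $(0,\lambda)$. On $E\otimes e$, the pair $(\bar A,\bar L)$ acts as $(a_1(\lambda),L_1(\lambda))$ or $(a_2(\lambda),L_2(\lambda))$, respectively. This uses the agreement at zero. Hence $\bar A+\bar A^*=-\bar L^*\bar L$. In case 2, $\bar A$ is of first order, and the same basis shows that its principal part has norm at most $c|\omega|$.

**Step 3: the transfer function.** Let $\bar B$ be the restriction of $B\otimes I$ to

$$(\mathbb C^{m_0}\otimes\mathbb C)\oplus(\mathbb C^{m_1}\otimes\mathbb C^d)\subset\mathbb C^{m_0+m_1}\otimes\mathcal V .$$

By equivariance, it suffices to check the transfer function at $\omega=re_1$.

On the span of $1$ and $e_1$, we have $D_2=0$ and $D_1=r\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Before restriction of the ports, the transfer function there is $\left[\begin{smallmatrix}G_1^e&G_1^o\\G_1^o&G_1^e\end{smallmatrix}\right]$, with $G_1^e,G_1^o$ the even and odd parts in $r$. By (8), the even part is block diagonal and the odd part is block off-diagonal. The compression to $(\mathbb C^{m_0}\otimes1)\oplus(\mathbb C^{m_1}\otimes e_1)$ is therefore $G_1$.

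On the span of $e_k$ and $e_1\wedge e_k$, for $k\ge2$, the roles of $D_1$ and $D_2$ are exchanged. The compression to $\mathbb C^{m_1}\otimes e_k$ is the even part of $G_T$, which is $G_T$. Thus $(\bar A,\bar B)$ realizes $G$.

**Step 4: dimension three.** Take $\mathcal V=\mathbb C\oplus\mathbb C^3$, keep $D_1$, and let $D_2(f,v)=(0,j\omega\times v)$. Let $e_\pm$ be eigenvectors of $v\mapsto je_1\times v$ with eigenvalues $\pm1$. Rotations about $e_1$ split $G(s,re_1)$ into $G_1$ and two blocks on $\mathbb C^{m_1}\otimes e_\pm$. A half-turn about $e_2$ gives (8) and shows that these blocks have the form $G_T(s,\pm r)$. Since $D_2e_\pm=\pm re_\pm$, the same construction reproduces them, whether or not $G_T$ is even.

Lemma 1 gives the reciprocal form in all cases. ∎

**Remark 1.** In dimension three, the realization uses only scalar and vector fields, coupled through gradient, divergence and curl. Part 2 shows that, within our class, an isotropic electromagnetic response that is passive and respects the speed of light has a local realization of the kind assumed in [11]. By (2), its energy flux respects the same speed limit at every point.

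**Remark 2.** If the impulse response is real, splitting the state into real and imaginary parts gives a realization with real coefficients and the same properties.

## VI. Strictly passive LTSI systems

We now drop isotropy and strengthen passivity.

**Definition 3.** The system $\Sigma$ is *strictly passive* if, for every real $\omega$, some $Q_\omega>0$ satisfies $A^*Q_\omega+Q_\omega A<0$ and $Q_\omega B=C^*$.

No continuity, boundedness or uniformity in $\omega$ is required.

**Theorem 3.** In every dimension, a strictly passive differential LTSI system has a local physical realization. If the system is reciprocal, the realization can be taken in reciprocal form.

*Proof.* Since $CB=B^*Q_\omega B$, the matrices $CB$, $B$ and $C^*$ have the same kernel. Removing it and making constant changes of port and state coordinates, we may assume that $B=C^*=\operatorname{col}(I,0)$. Every storage then has the form $\operatorname{diag}(I,Q_2)$. Partition $A$ accordingly. If the second block is absent, $A$ is already dissipative.

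**Step 1: a rational storage with a margin.** Consider

$$A^*Q+QA+\tfrac12\delta^2(I+Q^2)\le0,\qquad Q=\operatorname{diag}(I,Q_2)>0. \tag{9}$$

The supremum of the feasible $\delta\in(0,1]$ is a semialgebraic function of $\omega$. By strictness, it is locally bounded away from zero. By (F3), inequality (9) is feasible at every $\omega$ for some choice $\delta(\omega)=\delta_0(1+|\omega|^2)^{-k}$ with $\delta_0>0$.

Introduce the system with state matrix

$$\begin{bmatrix}A_{11}+\frac12\delta^2I&0&A_{12}\\0&-I&\delta I\\A_{21}&j\delta I&A_{22}\end{bmatrix}$$

whose ports are the first two blocks. It is minimal. A Schur complement shows that $\operatorname{diag}(I,I,Q_2)>0$ is a storage for it exactly when (9) holds. Lemma 2 therefore gives a rational solution $Q^0$ of (9). Choose a nonzero real polynomial $q$ such that $qQ^0$ is polynomial and $Q^0$ solves (9) wherever $q\ne0$.

**Step 2: a regular storage.** Choose a positive regular function $\eta$, decaying so fast that

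$$\|A(\omega)-A(\omega')\|<\tfrac12\delta(\omega')^2\quad\text{whenever }|\omega-\omega'|\le\eta(\omega).$$

For any matrix $\Delta$ we have $\Delta^*Q+Q\Delta\le\|\Delta\|(I+Q^2)$. Hence $Q^0(\omega')$ is a strict storage at $\omega$ for all such $\omega'$ with $q(\omega')\ne0$.

Take a finite grid in the unit ball on which no nonzero polynomial of degree at most $\deg q$ vanishes identically. For $v$ in this grid put $\omega_v=\omega+\eta(\omega)v$, and define

$$Q(\omega)=\frac{\sum_v(q^2Q^0)(\omega_v)}{\sum_vq(\omega_v)^2}.$$

The denominator never vanishes, and terms with $q(\omega_v)=0$ contribute zero. Thus $Q=\operatorname{diag}(I,Q_2)$ is regular. As a convex combination of strict storages, it is a strict storage at every $\omega$.

**Step 3: a polynomial dilation.** By (F3), there is a positive polynomial $p$ with $Q_2-p^{-2}(I+Q_2^2)>0$ everywhere. By (F1), this matrix equals $T^*T$ with $T$ regular. Put

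$$X_2=\begin{bmatrix}I\\pI\\0\\0\end{bmatrix},\qquad Y_2=\begin{bmatrix}I&0&pI&0\end{bmatrix},\qquad Z_2=\begin{bmatrix}0\\Q_2/p\\I/p\\T\end{bmatrix}.$$

Let $X=\operatorname{diag}(I,X_2)$, and define $Y$ and $Z$ likewise. Then

$$YX=YZ=I,\qquad Z^*X=Z^*Z=Q .$$

The orthogonal projection $\Pi=I-ZQ^{-1}Z^*$ is regular. It satisfies $\Pi X=X-Z$, and hence $Y\Pi X=0$. For a positive polynomial $f$ that clears its denominators, set

$$\bar A=XAY-f\Pi,\qquad\bar B=XB=(CY)^* .$$

Then $\bar A$ is polynomial and $\bar B$ is constant. From $\bar AX=XA-f\Pi X$ and $\bar A\Pi X=-f\Pi X$, induction gives $Y\bar A^kX=A^k$. So $(\bar A,\bar B)$ realizes $G$ exactly, for every such $f$.

It remains to choose $f$. Let $S=-XAY-(XAY)^*$. Since $Z^*SZ=-QA-A^*Q>0$, the compression of $S$ to $\operatorname{im}Z=\ker\Pi$ has a positive least eigenvalue $\gamma(\omega)$. Completing the square gives $S+2f\Pi>0$ as soon as

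$$2f>\|S\|+\|S\|^2/\gamma .$$

The right-hand side is continuous and semialgebraic, so (F3) provides a suitable $f$. Then $\bar A+\bar A^*<0$, and Lemma 1 gives the reciprocal form. ∎

**Corollary 1.** If $\Sigma$ is differential and passive, then $G(s+\varepsilon,\omega)$ has a local physical realization for every $\varepsilon>0$.

*Proof.* By (F4), both $G$ and $G^*$ annihilate $\ker M_0$, so we may assume that $M_0=I$. Let $\chi$ be the characteristic polynomial of a minimal realization over $\mathbb F$. It has polynomial coefficients by Gauss's lemma. Its roots lie in the closed left half-plane generically, and hence for every $\omega$.

Take the block companion realization for $\chi$, with $B=\operatorname{col}(I,0,\dots,0)$ and $C=[\,I\ \ M_1\ \ M_2\ \cdots]$. Replacing the first state block by the output is a polynomial change of coordinates with polynomial inverse. It makes $C=B^*$.

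Fix $\omega$. Let $\mathcal N$ be the unobservable part of the reachable space. Since $CB=I$, we can choose a complement $\mathcal R\supset\operatorname{im}B$ of $\mathcal N$ in the reachable space, and a complement $\mathcal W\subset\ker C$ of the reachable space. In $\mathcal N\oplus\mathcal R\oplus\mathcal W$, the matrix $A$ is block upper triangular. Its middle block is a minimal realization, with a storage $Q_R>0$.

Let $Q_N,Q_W$ be strict Lyapunov matrices for the other two diagonal blocks of $A-\varepsilon I$. For small $\theta>0$, the matrix $\operatorname{diag}(\theta Q_N,Q_R,\theta^{-1}Q_W)$ is a strict storage for $A-\varepsilon I$, because the off-diagonal blocks are $O(\sqrt\theta)$ in the corresponding norm. Theorem 3 applies. ∎

**Remark 3.** The hidden damping $f\Pi$ may have high order. Theorem 3 therefore makes no claim about propagation speed. Nor does it assert local dissipation, which already fails for the scalar system $A=-1-\mu(\omega_1,\omega_2)$, $B=C=1$. There it would give $2(1+\mu)=|L\bar B|^2$, and $1+\mu$ is not a sum of squares.

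## VII. Passive and reciprocal systems without local realizations

The obstructions below are sums-of-squares conditions on the Markov parameters. A similar necessary condition for determinantal representations appears in [17].

**Proposition 2.** In each of the following classes there is a passive, reciprocal, differential LTSI system with no local physical realization, whatever the number of states:

1. anisotropic systems of finite speed, for $d=2$ and for $d=3$;
2. systems that satisfy the condition of Definition 3 at every $\omega\ne0$, for $d=3$;
3. $O(3)$-invariant systems of finite speed whose port is a symmetric tensor field, for $d=3$.

*Proof.* Choi [18] showed that

$$P_0(\omega)=2\operatorname{diag}(\omega_1^2+\omega_2^2,\ \omega_2^2+\omega_3^2,\ \omega_3^2+\omega_1^2)-\omega\omega^\top$$

is positive semidefinite, while $\xi^\top P_0(\omega)\xi$ is not a sum of squares. The cone of sums of squares of bilinear forms is closed. So, for small $\varepsilon>0$, the matrix $P=P_0+\varepsilon|\omega|^2I$ is not of the form $F^*F$ with $F$ linear. Consider

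$$A=\begin{bmatrix}-hI&-P\\I&-hI\end{bmatrix},\qquad B=C^*=\begin{bmatrix}I\\0\end{bmatrix},$$

with $h=0$ or $h=|\omega|^4$. This system is reciprocal, and it is passive with storage $\operatorname{diag}(I,P)$. For $h=|\omega|^4$, the storage is strict at every $\omega\ne0$. For $h=0$, the impulse response $\cos(t\sqrt P)$ is entire of exponential type $O(t)$, so the speed is finite.

Suppose that $(\bar A,\bar B)$ is a local physical realization. Put $R=-\bar A-\bar A^*$ and $F=\bar A\bar B$. From $M_1=-hI$ and $M_2=h^2I-P$ we obtain

$$\|R\bar B\|^2\le2h\|R\|,\qquad P=h^2I+F^*F+(R\bar B)^*F .$$

Near the origin, $R\bar B=O(|\omega|^2)$. Thus $F(0)=0$, and comparing quadratic terms gives $P=F_1^*F_1$, where $F_1$ is the linear part of $F$. This contradiction proves claims 1 and 2 for $d=3$. For $d=2$, take $h=0$ and set $\omega_3=1$. Then $P=F^*F$ forces $F$ to be affine, and homogenization gives the same contradiction.

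For claim 3, let the port space be the symmetric $3\times3$ matrices. Let $\Pi(\omega)$ project orthogonally onto $\{T:T\omega=0,\ \operatorname{tr}T=0\}$. The symbol $P=|\omega|^4\Pi$ is polynomial, since

$$PT=\Xi T\Xi-\tfrac12\operatorname{tr}(\Xi T)\Xi,\qquad\Xi=|\omega|^2I-\omega\omega^\top .$$

Define

$$G=\frac{s}{s^2+|\omega|^2}\,I+\frac{P}{s(s^2+|\omega|^2)(s^2+2|\omega|^2)} .$$

On $\operatorname{im}\Pi$ this equals $\frac1{2s}+\frac{s}{2(s^2+2|\omega|^2)}$, and on $\ker\Pi$ it equals the first term. So $G$ is invariant, reciprocal and lossless positive real. Its denominators are products of $s$ and wave symbols, so its speed is at most $\sqrt2$. Since $M_0=I$, the companion construction in the proof of Corollary 1 realizes it as a differential LTSI system.

In a local physical realization, losslessness gives $R(sI-\bar A)^{-1}\bar B=0$. Hence $\bar A^*\bar A^k\bar B=-\bar A^{k+1}\bar B$ for all $k$. With $F=(\bar A^2+|\omega|^2I)\bar B$, it follows that

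$$F^*F=M_4+2|\omega|^2M_2+|\omega|^4M_0=P .$$

So $F$ is homogeneous of degree two. Some column of $F^*$ is then a nonzero symmetric matrix $T(\omega)$ of quadratic forms with $T\omega=0$ and $\operatorname{tr}T=0$.

No such $T$ exists. The map $T\mapsto T\omega$ sends the 36-dimensional space of symmetric quadratic matrices onto the 30-dimensional space of cubic vectors. Indeed, modulo its image, $\omega_i\omega_k\omega_ae_b$ is symmetric in $k,a$ and antisymmetric in $a,b$, and is therefore zero. The kernel thus has dimension six. It contains the matrices $[\omega]_\times S[\omega]_\times^\top$, with $S$ constant and symmetric and $[\omega]_\times$ the cross-product matrix. Their trace $|\omega|^2\operatorname{tr}S-\omega^\top S\omega$ vanishes identically only for $S=0$. Hence they fill the kernel, and no nonzero element of it is traceless. ∎

## VIII. Conclusion

For one-dimensional systems, and for isotropic systems with scalar and vector ports, external properties guarantee a local physical model. Passive differential systems have local port-Hamiltonian realizations, and passive systems of finite speed have symmetric hyperbolic realizations with the same speed bound. Strict passivity gives local realizations of differential systems without any symmetry assumption. Reciprocity can be built into each of these realizations. Unlike in the LTI theory, minimality must in general be given up.

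Several questions remain. We have not bounded the number of hidden states. We have not characterized which anisotropic, non-strictly passive systems have local realizations. We also do not know whether a strictly passive anisotropic system of finite speed, under suitable uniformity assumptions, has a symmetric hyperbolic realization when faster hidden waves are allowed.
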